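# Single-Loop Dynamics Are Optimal for Nested Minimax and Penalized Bilevel Problems under Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-loop gradient flow for nested optimization converges once each inner variable outpaces the next outer one by a factor of order $C^2$, where $C$ converts inner residuals into errors in the outer gradient. We prove that no first-order method avoids this cost when the inner problems satisfy an error bound but need not be convex. Consider an unconstrained $L$-smooth min–max problem of any fixed alternation depth, and let $\Gamma$ be the product of its thresholds. For large condition numbers, small $\varepsilon$ and unrestricted dimension, finding an $\varepsilon$-stationary point takes

$$\Theta\big(\Gamma L\Delta\,\varepsilon^{-2}+\Gamma^2L\Delta\sigma^2\varepsilon^{-4}\big)$$

gradient queries, where $\Delta$ is the initial Lyapunov energy and $\sigma^2\ge0$ is the noise variance. The lower bound holds for all randomized algorithms, and the Euler discretization of the plain flow attains it without logarithmic factors. For min–min–max problems, and for the penalized bilevel objective at a fixed penalty with only Lipschitz gradients assumed, the same method is optimal even under the Polyak–Łojasiewicz condition.

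## 1 Introduction

Adversarial training, hyperparameter selection and sequential games all minimize a function that is defined through further optimization. We study three such problems. The first is the minimax problem with $n$ alternating inner levels,

$$\min_x\ \Phi(x),\qquad \Phi(x):=\max_{y_n}\ \min_{y_{n-1}}\ \cdots\ \operatorname*{opt}_{y_1}\ E(x,y_n,\dots,y_1). \tag{P1}$$

Ordinary minimax optimization is the case $n=1$. The second is the penalty formulation of bilevel optimization [2, 3], with upper objective $f$, lower objective $g$ and penalty $\lambda\ge1$:

$$\min_x\ \Phi(x),\qquad \Phi(x):=\min_y\max_z\ \big[f(x,y)+\lambda\big(g(x,y)-g(x,z)\big)\big]. \tag{P2}$$

The third is the min–min–max problem

$$\min_x\ \Phi(x),\qquad \Phi(x):=\min_y\max_z\ \big[f(x,y)-g(x,z)\big]. \tag{P3}$$

The simplest method moves all variables at once along their partial gradients, with the inner variables moving faster. Lee, Kwon and Kwon [1] analyzed this flow for (P1) with $n=1$, for (P2) and for (P3) through one Lyapunov function. Their argument needs a bound $\|D\|\le C\|r\|$ on the error $D$ of the outer gradient in terms of the inner gradient $r$. An error bound for the inner problem supplies this, and a time-scale ratio of order $C^2$ then suffices.

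This leaves open what the threshold $C^2$ measures. It could reflect the Lyapunov function, the use of a single loop, or the problem itself. We show that under error bounds it reflects the problem. With $\Gamma$ the product of the thresholds of all levels, (P1) has the same complexity as single-level nonconvex minimization at accuracy $\varepsilon/\sqrt\Gamma$. Inner loops, momentum, smoothing and randomization improve on the plain method by at most a factor depending on $n$.

| Problem | Inner geometry | Coefficient of $L\Delta/\varepsilon^2$ | Coefficient of $L\Delta\sigma^2/\varepsilon^4$ |
|---|---|---|---|
| (P1), $n=1$ | EB | $\kappa^2$ | $\kappa^4$ |
| (P1), $E$ and intermediate value functions $L$-smooth | EB | $\kappa^{2n}$ | $\kappa^{4n}$ |
| (P1), only $E$ assumed $L$-smooth | EB | $\kappa^{F_{n+4}-3}$ | $\kappa^{2F_{n+4}-6}$ |
| (P2), fixed $\lambda$ | EB or PL | $\lambda\kappa^2$ | $\lambda^3\kappa^4$ |
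| (P3) | EB or PL | $\kappa^2$ | $\kappa^4$ |

*Table 1. Matching upper and lower bounds, for fixed $n$ and large $\kappa=L/\mu$ and $L\Delta/\varepsilon^2$. EB and PL are the error bound and the Polyak–Łojasiewicz condition with modulus $\mu$. The $F_k$ are the Fibonacci numbers, with $F_1=F_2=1$.*

The upper bounds extend the argument of [1] to every depth and to noisy gradients. The lower bounds are the main contribution. Their difficulty is that each level must hide information from the algorithm while leaving the value function of the next level exactly unchanged. Otherwise the error bound at that level could fail.

The assumptions matter. We do not assume inner convexity, which [1] states alongside its error bound but does not need in its absorption step. For (P2) we treat the penalized objective at fixed $\lambda$, not the limiting hyper-objective. Section 4.3 explains both restrictions.

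**Related Work.** With one strongly concave inner level, the optimal coefficients are $\sqrt\kappa$ [4, 5, 6] and $\kappa$ [7], up to logarithms. Under PL, descent–ascent achieves $\kappa^2$ and $\kappa^4$, while a smoothed variant achieves $\kappa$ and $\kappa^2$ [8]. Ha [9] showed that the first pair is tight for descent–ascent, which is therefore suboptimal on that class.

The closest lower bound is that of Pan and Li [10], who proved $\Omega(\kappa L\Delta/\varepsilon^2)$ for deterministic methods with one PL level; see [11] for PL minimization. As in their work, we insert a scaled inner chain with terminal gates into each link of an outer chain. Chains of this kind go back to [12], and the random masking of a gradient is from [13]. Our construction can be iterated through the levels and withstands randomized, unbounded queries. An analogue of our conclusion for gradient descent, under different conditions, appears in [14].

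Condition-number bounds for bilevel hyper-objectives appear in [15, 16], and multilevel gradient methods in [17, 18].

## 2 Preliminaries

All variables range over Euclidean spaces. We write $h\in\mathcal C(a,b)$ if $h+\frac a2\|\cdot\|^2$ is convex and $h-\frac b2\|\cdot\|^2$ is concave. Thus $h$ is $L$-smooth exactly when $h\in\mathcal C(L,L)$.

**Definition 2.1.** Let $h$ be smooth with a nonempty set $Y^*$ of minimizers. It satisfies $\mathrm{EB}(\mu)$ if $\mu\operatorname{dist}(y,Y^*)\le\|\nabla h(y)\|$ for all $y$. It satisfies $\mathrm{PL}(\mu)$ if $2\mu(h(y)-\min h)\le\|\nabla h(y)\|^2$ for all $y$.

Strong convexity with modulus $\mu$ implies $\mathrm{PL}(\mu)$, which implies $\mathrm{EB}(\mu)$. For $L$-smooth functions, $\mathrm{EB}(\mu)$ implies $\mathrm{PL}(\mu^2/L)$ [19].

For (P1), write $y_{n+1}=x$ and $s_j=(-1)^{n+1-j}$, so that $s_j=1$ when $y_j$ is minimized. Define the signed value functions

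$$U_0:=s_1E,\qquad U_j:=-\min_{y_j}U_{j-1}\quad(1\le j\le n).$$

Then $U_n=\Phi$. Fix moduli $0<\mu_j\le L/2$. A *curvature profile* is a sequence

$$L=A_0=A_1\le A_2\le\dots\le A_{n+1},\qquad A_{j+1}\le A_{j-1}A_j/\mu_j,$$

with equality in the last condition for $j=n$.

**Assumption 2.2.** In (P1), $\inf\Phi>-\infty$, and for $1\le j\le n$:

1. $U_{j-1}$ satisfies $\mathrm{EB}(\mu_j)$ in $y_j$, for all values of the outer variables.
2. $U_{j-1}\in\mathcal C(A_{j-1},A_j)$.

For the largest profile, $A_{j+1}=A_{j-1}A_j/\mu_j$, Lemma 3.1 shows that item 2 follows from item 1 and $L$-smoothness of $E$. Smaller profiles describe better behaved value functions. We set

$$C_j^2:=\frac{A_{j-1}A_j}{\mu_j^2},\qquad \Gamma:=\prod_{j=1}^nC_j^2=\frac{A_n}{L}\prod_{j=1}^n\Big(\frac{A_{j-1}}{\mu_j}\Big)^2. \tag{1}$$

**Assumption 2.3.** The functions $f$ and $g$ are $L$-smooth, $\kappa:=L/\mu\ge2$, and $\inf\Phi>-\infty$. In (P2), $g$ and $g+f/\lambda$ satisfy $\mathrm{EB}(\mu)$ in the inner variable. In (P3), $f$ and $g$ do.

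The *gaps* of (P1) are $H_j:=U_{j-1}+U_j\ge0$. The gaps of (P3) are $f-f^*$ and $g-g^*$, where a star denotes the minimum over the inner variable. Problem (P2) is (P3) for the pair $(f+\lambda g,\lambda g)$. In each case $W$ is $\Phi$ plus the sum of the gaps, and the given starting point $w_0$ satisfies $W(w_0)-\inf\Phi\le\Delta$.

**Definition 2.4 (Complexity).** A query at any point returns an unbiased estimate of the gradient, with variance at most $\sigma^2$ and fresh randomness. The gradient is $\nabla E$ in (P1) and $(\nabla f,\nabla g)$ in (P2) and (P3). The *complexity* is the least $Q$ for which some randomized algorithm, using at most $Q$ queries, outputs $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$ for every problem and oracle in the class, in every dimension.

**Notation.** The letters $c,C$ without subscripts denote positive absolute constants that may change between lines. The relation $\asymp$ hides factors depending only on $n$.

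## 3 A Continuous-Time Framework for Every Depth

### 3.1 Flows and Time Scales

Let $w=(x,y_n,\dots,y_1)$. For (P1) the single-loop flow is

$$\dot y_j=-\gamma_js_j\nabla_{y_j}E(w),\qquad 1\le j\le n+1,\qquad\gamma_{n+1}=1. \tag{2}$$

We apply the $C^2$ rule at every level:

$$\gamma_j=32n\,C_j^2\,\gamma_{j+1},\qquad\text{so that}\qquad\gamma_1=(32n)^n\,\Gamma. \tag{3}$$

The Euler scheme makes one query $\hat g$ per step and updates all blocks at once:

$$y_j\leftarrow y_j-h\gamma_js_j\hat g_j. \tag{4}$$

It outputs the $x$-component of a uniformly random iterate. For (P3) we use the same flow and scheme with $E=f-g$, giving both $y$ and $z$ the rate $64\kappa^2$. We write $\|v\|_\gamma^2=\sum_j\gamma_j\|v_j\|^2$.

### 3.2 A Common Toolkit

The first lemma describes what one minimization does to a function. Its first three parts give the upper bounds, and the converse is used in the lower bound.

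**Lemma 3.1.** Let $\mu<a\le b$. Suppose $V\in\mathcal C(a,b)$ and $V(u,\cdot)$ satisfies $\mathrm{EB}(\mu)$ for every $u$. Let $V^*(u)=\min_yV(u,y)$.

1. $V^*$ is differentiable, and $\nabla V^*(u)=\nabla_uV(u,y^*)$ for every minimizer $y^*$.
2. $\|\nabla_uV(u,y)-\nabla V^*(u)\|^2\le(2ab/\mu^2)\,\|\nabla_yV(u,y)\|^2$.
3. $V^*\in\mathcal C(ab/\mu,b)$.
4. Conversely, every $\phi\in\mathcal C(ab/\mu,b)$ equals $V^*$ for some $V\in\mathcal C(a,b)$ that is $\mu$-strongly convex in $y$.

The second lemma absorbs the tracking errors of all levels together.

**Lemma 3.2.** Suppose $E=\Phi+\sum_{j=1}^ns_jH_j$ with $s_j=\pm1$. Write $\nabla H_j=r_j+D_j$, where $r_j$ is the component in block $j$, and let $r=\nabla\Phi+\sum_jr_j$. If $\|D_j\|_\gamma^2\le\|r_j\|_\gamma^2/(16n)$ for all $j$, then $W=\Phi+\sum_jH_j$ satisfies, along (2),

$$\dot W\le-\tfrac12\|r\|_\gamma^2\le-\tfrac12\|\nabla\Phi\|^2,\qquad \|\nabla E\|_\gamma\le\tfrac54\|r\|_\gamma .$$

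Both lemmas are proved in Appendix A.

## 4 Main Results

The lower bounds follow three steps.

**S1.** Choose $\Phi$ to be a chain whose links contain random unit vectors, called keys. Each key can be found only after the preceding one.

**S2.** At level $j$, replace each link by an inner chain with $N_j\asymp(A_{j-1}/\mu_j)^2$ links. The inner chain satisfies $\mathrm{EB}(\mu_j)$, and its optimal value reproduces the original link exactly.

**S3.** Use Lemma 3.1(4) to express the remaining terms through inner variables without revealing any key.

The outer chain has about $A_n\Delta/\varepsilon^2$ links. By (1), the final chain has about $\Gamma L\Delta/\varepsilon^2$ links. Each has a gradient of size about $\varepsilon/\sqrt\Gamma$, which noise can conceal.

### 4.1 Nested Minimax

**Theorem 4.1.** Suppose Assumption 2.2 holds and use the rates (3). The flow (2) satisfies $\int_0^\infty\|\nabla\Phi(x(t))\|^2dt\le2\Delta$. With

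$$h=\frac{1}{8(n+1)L\gamma_1}\cdot\frac{\varepsilon^2}{\varepsilon^2+\gamma_1\sigma^2},$$

the scheme (4) achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$ after $\lceil8\Delta/(h\varepsilon^2)\rceil$ queries.

**Theorem 4.2.** For every $n$ there is a constant $K_n$ with the following property. Fix any curvature profile with $L/\mu_j\ge K_n$ for all $j$. Let $\sigma\ge0$ and $L\Delta\ge K_n\varepsilon^2$. For every randomized algorithm making at most

$$\frac1{K_n}\Big(\frac{\Gamma L\Delta}{\varepsilon^2}+\frac{\Gamma^2L\Delta\sigma^2}{\varepsilon^4}\Big)$$

queries, there are a problem satisfying Assumption 2.2 and an oracle for which

$$\mathbb P\big(\|\nabla\Phi(\hat x)\|>2\varepsilon\big)\ge\tfrac34 .$$

All gaps of this problem vanish at the starting point. If $\sigma=0$, the bound also holds when the oracle returns function values, and when it counts rounds of any fixed number of parallel queries.

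The proofs are in Appendices B and C. Together the theorems determine the complexity.

**Corollary 4.3.** Under the conditions of Theorem 4.2, the complexity of (P1) is

$$\asymp\ \frac{\Gamma L\Delta}{\varepsilon^2}+\frac{\Gamma^2L\Delta\sigma^2}{\varepsilon^4}.$$

Suppose all $\mu_j=L/\kappa$. If $U_0,\dots,U_{n-1}$ are assumed $L$-smooth, then $\Gamma=\kappa^{2n}$. If only $E$ is assumed $L$-smooth, then $\Gamma=\kappa^{F_{n+4}-3}$.

For the last claim, the largest profile is $A_j=(L/\kappa)\,\kappa^{F_{j+1}}$. It gives $C_j^2=\kappa^{F_{j+2}}$, and $F_3+\dots+F_{n+2}=F_{n+4}-3$.

### 4.2 Bilevel and Min–Min–Max

With two inner problems of opposite signs, the plain method remains optimal on the smaller PL class.

**Theorem 4.4.** There is an absolute constant $K_0$ with the following property. Let $\kappa\ge K_0$, $L\Delta\ge K_0\varepsilon^2$, $\sigma\ge0$ and $\lambda\ge1$. Under Assumption 2.3, the complexity of (P2) is

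$$\Theta\Big(\frac{\lambda\kappa^2L\Delta}{\varepsilon^2}+\frac{\lambda^3\kappa^4L\Delta\sigma^2}{\varepsilon^4}\Big).$$

The complexity of (P3) is the same expression with $\lambda=1$. The single-loop Euler scheme attains both. The lower bounds remain valid when $\mathrm{EB}(\mu)$ is replaced by $\mathrm{PL}(\mu)$.

Thus the gain that smoothing provides for PL minimax problems [8] is not available for the gradient of a difference of two PL value functions. The lower bound is proved in Appendix D.

### 4.3 Convex Inner Problems and Higher Smoothness

Theorem 4.2 does not extend to strongly concave inner problems, for which faster methods exist [4, 7]. It is also consistent with the suboptimality result of [9], because $\mathrm{PL}(\mu)$ is a smaller class than $\mathrm{EB}(\mu)$. The two conditions are qualitatively equivalent, but they have different optimal algorithms. Since $\mathrm{EB}(\mu)$ implies $\mathrm{PL}(\mu^2/L)$, the case $n=1$, $\sigma=0$ recovers the bound of [10].

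Theorem 4.4 assumes only Lipschitz gradients. With Lipschitz Hessians and a bounded $\nabla_yf$, the smoothness of the penalized objective does not grow with $\lambda$ under PL, and the dependence on $\lambda$ can be improved [16]. We make no optimality claim for that class.

### 4.4 Continuous-Time Interpretation

The ideal flow $\dot x=-\nabla\Phi(x)$ satisfies $\int_0^\infty\|\nabla\Phi\|^2dt\le\Delta$. Matching this up to a constant requires the full separation $\Gamma$, whichever Lyapunov function is used.

**Corollary 4.5.** Fix a profile as in Theorem 4.2 and positive rates with $\gamma_{n+1}=1$. Suppose that the flow (2) satisfies

$$\int_0^\infty\|\nabla\Phi(x(t))\|^2dt\le M\,\big(W(w_0)-\inf\Phi\big)$$

for every problem satisfying Assumption 2.2. Then $\max_j\gamma_j\ge\Gamma/(24K_nM)$.

The proof is in Appendix E.

## 5 Conclusion

Under error bounds without inner convexity, the time-scale thresholds of single-loop dynamics determine the first-order complexity of nested minimax optimization at every fixed depth, with exact or noisy gradients. The same holds for min–min–max and fixed-penalty bilevel problems, even under PL. We have not determined how the constant factors grow with the depth, or the complexity in fixed dimension.

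## A Auxiliary Lemmas

### A.1 Proof of Lemma 3.1

After dividing by $\mu$, we may take $\mu=1$.

**Part 1** (compare [20]). Let $y^*$ minimize $V(u,\cdot)$. Since $\|\nabla_yV(u+h,y^*)\|\le b\|h\|$, the error bound gives a minimizer $y'$ of $V(u+h,\cdot)$ within distance $b\|h\|$ of $y^*$. Hence

$$V^*(u+h)=V(u+h,y')=V^*(u)+\langle\nabla_uV(u,y^*),h\rangle+O(\|h\|^2).$$

**Part 2.** The function $V+\frac a2\|\cdot\|^2$ is convex and $(a+b)$-smooth. By cocoercivity, an increment $\delta w$ and the corresponding increment $\delta g$ of $\nabla V$ satisfy

$$\|\delta g\|^2\le(b-a)\langle\delta g,\delta w\rangle+ab\|\delta w\|^2.$$

Take $\delta w=(0,y-y^*)$ with $y^*$ a nearest minimizer. Then $\|\delta w\|\le\|\nabla_yV\|$, so the right side is at most $(b-a+ab)\|\nabla_yV\|^2\le2ab\|\nabla_yV\|^2$.

**Part 3.** We first prove quadratic growth. Let $d(y)$ be the distance to the minimizers of $V(u,\cdot)$. Along $\dot y=-\nabla_yV$ we have, almost everywhere,

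$$\dot V\le-d\,\|\dot y\|\le\tfrac{d}{dt}\big(\tfrac12d^2\big).$$

The gradient, and hence $d$, tends to zero along a sequence of times. Therefore $V(u,y)-V^*(u)\ge d(y)^2/2$.

Now fix $u$, $h$ and $y'$. Let $y^*$ be a minimizer of $V(u,\cdot)$ nearest to $y'$, and put $t=y'-y^*$. Define

$$\varphi(h',t')=V(u+h',y^*+t')-V^*(u)-\langle\nabla V^*(u),h'\rangle.$$

Then $\varphi\in\mathcal C(a,b)$, and its value and gradient vanish at $0$. Set

$$\beta=\frac a{a+1},\qquad\theta=\frac{\beta(b-1)}b,\qquad X=(h,t),\qquad Z=\Big(\frac{-\theta h}{1-\theta},\frac{at}{a+b}\Big).$$

We have $1-\theta=\frac{a+b}{(a+1)b}$, $\ a+b\theta=\beta(a+b)$, and $\theta X+(1-\theta)Z=(0,\beta t)$. The point $y^*$ is also a nearest minimizer to $y^*+\beta t$. Quadratic growth and the curvature bounds therefore give

$$\begin{aligned}
\tfrac12\beta^2\|t\|^2\le\varphi(0,\beta t)&\le\theta\varphi(X)+\tfrac{1-\theta}2\big(b\|Z\|^2+a\theta\|X-Z\|^2\big)\\
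&=\theta\varphi(X)+\tfrac12\beta^2\|t\|^2+\tfrac12\theta ab\|h\|^2 .
\end{aligned}$$

Thus $\varphi(X)\ge-\frac{ab}2\|h\|^2$. Minimizing over $y'$ shows that $V^*+\frac{ab}2\|\cdot\|^2$ is convex. The function $V^*-\frac b2\|\cdot\|^2$ is a minimum of concave functions, so it is concave.

**Part 4.** We invert a Moreau envelope, as in [21]. Choose $\omega\in(0,\pi/2)$ with $\cos^2\omega=\frac{a+1}{a+b}$, and let $k=b/\sin^2\omega>b$. Define

$$\psi(t)=\max_u\Big[\phi(u)-\frac k2\|u-t\|^2\Big]. \tag{5}$$

Then $\phi(u)\le\psi(t)+\frac k2\|u-t\|^2$, with equality at $t=u-\nabla\phi(u)/k$.

The function $\psi(t)+\frac k2\|t\|^2$ is the convex conjugate of $\frac k2\|\cdot\|^2-\phi$, evaluated at $kt$. The latter function has curvature between $k-b$ and $k+ab$. Hence

$$\psi\in\mathcal C\Big(\frac{kab}{k+ab},\frac{kb}{k-b}\Big)=\mathcal C\Big(\frac a{\cos^2\omega},\frac b{\cos^2\omega}\Big).$$

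In the rotated coordinates $\zeta=u\cos\omega-y\sin\omega$ and $\xi=u\sin\omega+y\cos\omega$, set

$$V(u,y)=\psi(\zeta\cos\omega)+\frac b2\|\xi\|^2 . \tag{6}$$

Then $V\in\mathcal C(a,b)$, and its curvature in $y$ is at least $b\cos^2\omega-a\sin^2\omega=1$. Finally, $\frac b2\|\xi\|^2=\frac k2\|u-\zeta\cos\omega\|^2$, so $\min_yV=\phi$. ∎

### A.2 Proof of Lemma 3.2

Let $S$ multiply block $j$ by $s_j$. Then $\nabla W=r+p$ and $S\nabla E=r+q$, where $p=\sum_jD_j$ and $q=S\sum_js_jD_j$. By Cauchy–Schwarz, $\|p\|_\gamma$ and $\|q\|_\gamma$ are at most $\|r\|_\gamma/4$. This gives the bound on $\nabla E$, and

$$\dot W=-\langle r+p,r+q\rangle_\gamma=-\Big\|r+\frac{p+q}2\Big\|_\gamma^2+\Big\|\frac{p-q}2\Big\|_\gamma^2\le-\Big(\frac9{16}-\frac1{16}\Big)\|r\|_\gamma^2 .\qquad∎$$

## B Upper Bounds

### B.1 Proof of Theorem 4.1

Telescoping gives $E=\Phi+\sum_js_jH_j$. The vector $D_j$ lies in the blocks above $j$, and Lemma 3.1(2) gives $\|D_j\|^2\le2C_j^2\|r_j\|^2$. By (3),

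$$\|D_j\|_\gamma^2\le2\gamma_{j+1}C_j^2\|r_j\|^2=\|r_j\|_\gamma^2/(16n).$$

Lemma 3.2 and $W\ge\inf\Phi$ prove the claim about the flow.

For the Euler scheme, write $W=U_0+2\sum_{j\ge1}U_j$. The function $U_j$ depends only on the blocks above $j$ and has upper curvature at most $A_{j+1}$. For $j=n$ this follows from Lemma 3.1(3). Moreover, $A_j\gamma_j$ is nonincreasing in $j$, because $A_{j+1}/A_j\le A_{j-1}/\mu_j\le C_j^2$.

The second-order error of one step is therefore at most

$$h^2\sum_{j=0}^nA_{j+1}\gamma_{j+1}\|\hat g\|_\gamma^2\le(n+1)L\gamma_1h^2\|\hat g\|_\gamma^2 .$$

Conditionally on the current point, $\mathbb E\|\hat g\|_\gamma^2\le2\|r\|_\gamma^2+\gamma_1\sigma^2$. With the stated $h$, the next value $W^+$ satisfies

$$\mathbb EW^+\le W-\frac h4\|\nabla\Phi\|^2+\frac{h\varepsilon^2}8 .$$

Summing over $Q$ steps gives $\mathbb E\|\nabla\Phi(\hat x)\|^2\le4\Delta/(hQ)+\varepsilon^2/2$. ∎

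### B.2 The Upper Bound in Theorem 4.4

In (P3), both deviations lie in the $x$-block and satisfy $\|D_j\|^2\le2\kappa^2\|r_j\|^2$. Lemma 3.2 applies with two inner blocks of rate $\gamma_1=64\kappa^2$.

Here $W=f+g-2g^*$, and $-g^*$ has upper curvature at most $\kappa L$. The second-order error is thus at most $L\gamma_1h^2\|\hat g\|_\gamma^2$, and the argument above applies with two queries per step.

Problem (P2) is an instance of (P3) with smoothness $2\lambda L$, modulus $\lambda\mu$ and variance $O(\lambda^2\sigma^2)$. ∎

## C Proof of Theorem 4.2

### C.1 Chains with Keys

Fix a smooth nonincreasing $\tau:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For a unit vector $e\in\mathbb R^d$, called a *key*, define

$$\theta_e(z)=\tau(\|z-e\|)^2,\qquad\pi_e(z)=\big(R+\langle z,e\rangle\big)\,\tau(\|z\|/R),\qquad q_e(z)=\tfrac12\|z\|^2+c_0-\pi_e(z),$$

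where $c_0=R+\frac12$. We call $\theta_e$ a *gate*.

Since $\|\nabla^2\pi_e\|\le C/R$, we can fix an absolute $R\ge8$ such that $q_e$ is $\frac12$-strongly convex. We have $0\le\pi_e\le2R$, and $q_e(z)=\frac12\|z-e\|^2$ for $\|z\|\le2$. In particular, $q_e\ge0$. The support radii and the first two derivatives of $\theta_e$ and $\pi_e$ are bounded independently of $d$.

Given keys $e_1,\dots,e_M$, abbreviate $\theta_k=\theta_{e_k}$ and similarly for $\pi_k$ and $q_k$. Set $\theta_0\equiv1$ and $\pi_{M+1}\equiv0$. For constants $\alpha_k\ge0$, define

$$\Lambda(z_1,\dots,z_M)=\sum_{k=1}^M\Big[\tfrac12\|z_k\|^2+c_0-\theta_{k-1}(z_{k-1})\pi_k(z_k)+\alpha_k\big(1-\theta_k(z_k)\big)\Big].$$

Each summand is at least $q_k(z_k)$, so $\Lambda\ge0$. We call $z_k$ the *site* of the key $e_k$.

**Lemma C.1.** If $\|\nabla_{z_k}\Lambda\|\le\frac1{16}$ for all $k$, then $\|z_k-e_k\|\le\frac18$ for all $k$.

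*Proof.* By induction on $k$, we may assume $\theta_{k-1}(z_{k-1})=1$. Then

$$\nabla_{z_k}\Lambda=\nabla q_k(z_k)-\big(\pi_{k+1}(z_{k+1})+\alpha_k\big)\nabla\theta_k(z_k).$$

Since $\langle\nabla\theta_k(z_k),z_k-e_k\rangle\le0$, we get $\langle\nabla_{z_k}\Lambda,z_k-e_k\rangle\ge\frac12\|z_k-e_k\|^2$. ∎

We will shrink chains by a variable scale, using the following fact.

**Lemma C.2.** Let $\rho(u)$ be $C$-Lipschitz. Suppose that on $\{\rho\ne0\}$ the functions $\rho$ and $\alpha$ are smooth, with

$$\|\nabla^i\rho\|\le C|\rho|^{1-i},\qquad\|\nabla^i\alpha\|\le C|\rho|^{-i}\qquad(i=0,1,2).$$

Let $h$ be an absolute constant, or a smooth function whose support radius and derivatives up to order two are bounded by $C$. Then $\alpha\rho^2h(z/\rho)$, extended by zero where $\rho=0$, is $C$-smooth in $(u,z)$. Its gradient has norm at most $C|\rho|$.

*Proof.* On $\{\rho\neq0\}$, the chain rule bounds the value by $C\rho^2$, the gradient by $C|\rho|$ and the Hessian by $C$. Here we use that $z/\rho$ is bounded wherever a derivative of $h$ is nonzero. The extension is therefore $C^1$, with zero gradient on $\{\rho=0\}$. Integrating along segments gives the Lipschitz bound on the gradient. ∎

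### C.2 Replacing One Link by a Chain

Fix a smooth $\chi:\mathbb R\to[-1,1]$ with $|\chi'|\le1$, bounded $\chi''$, and $\chi(t)=t$ for $|t|\le\frac12$. A *link* is a function of $u=(t,u_{\rm in},u_{\rm out})$ of the form

$$\ell(u)=s^2\,\theta_{e_{\rm in}}(u_{\rm in}/s)\,\pi_{e_{\rm out}}(u_{\rm out}/s),\qquad s=\chi(t).$$

We also allow $s\equiv1$, with no variable $t$. By Lemma C.2, a link is $C$-smooth and $\|\nabla\ell\|\le C$. Put

$$\rho=\tfrac14|s|\,\tau\big(\|u_{\rm in}/s-e_{\rm in}\|\big)\in[0,\tfrac14],\qquad\alpha=1-\frac{\pi_{e_{\rm out}}(u_{\rm out}/s)}{2R}\in[0,1],$$

with $\rho=0$ when $s=0$. Then $\ell=32R(1-\alpha)\rho^2$. The hypotheses of Lemma C.2 hold for $\rho$ and $\alpha$, because $\rho\le|s|\le1$.

Fix $N\ge1$ and let $I=\{2,\dots,N+1\}$. Introduce new keys $e_1,\dots,e_{2N}$ and new variables

$$v=\big((t_k)_{k\in I},\ z_1,\dots,z_{2N}\big).$$

In this subsection, $s_k$ denotes $\chi(t_k)$ for $k\in I$ and $\rho$ otherwise. Let

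$$b_k(s,z)=s^2\big[c_0-\theta_{k-1}(z_{k-1}/s)\,\pi_k(z_k/s)\big].$$

Let $q$ be the function $q_e$ for $d=1$ and $e=1$. For a large absolute constant $K$, define

$$G(u,v)=\sum_{k=1}^{2N}\Big[\tfrac12\|z_k\|^2+b_k(s_k,z)\Big]+\alpha\rho^2\sum_{k>N}\big(1-\theta_k(z_k/\rho)\big)+K\sum_{k\in I}\rho^2q(t_k/\rho).$$

All terms are extended by continuity. In particular, $\rho^2q(t/\rho)=t^2/2$ when $\rho=0$.

The variables $t_k$ are private copies of the scale $\rho$. Because of them, the $N$ functions $\ell_k:=c_0s_k^2-b_k(s_k,z)$, $k\in I$, are links that depend on $v$ alone. This is what allows the construction to be iterated.

**Lemma C.3.** For every $u$, the function $G(u,\cdot)$ has minimum $0$ and satisfies $\mathrm{EB}(c_1/\sqrt N)$, where $c_1>0$ is absolute. Its minimizer $v^*$ is given by $t_k=\rho$ and $z_k=\rho e_k$.

*Proof.* Every summand is nonnegative and vanishes at $v^*$. Let $\mathsf g=\|\nabla_vG\|$. We must show that $\|v-v^*\|\le C\sqrt N\,\mathsf g$.

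By Lemma C.2, each $b_k$ is $C$-smooth with $\|\nabla b_k\|\le C|s|$, and these constants do not depend on $K$. The function $t\mapsto\rho^2q(t/\rho)$ is $\frac12$-strongly convex with minimizer $\rho$. Thus

$$\tfrac K2|t_k-\rho|\le|\partial_{t_k}G|+C|t_k|,$$

and for large $K$,

$$|t_k-\rho|\le\frac4K\big(|\partial_{t_k}G|+C\rho\big). \tag{7}$$

Also, $\|\nabla_{z_k}G-z_k\|\le C(\rho+|t_k|+|t_{k+1}|)$, where absent variables are omitted. Squaring and summing these bounds gives

$$\|v-v^*\|\le C\big(\mathsf g+\sqrt N\rho\big).$$

This proves the claim when $\mathsf g\ge\rho/32$, which includes the case $\rho=0$.

Suppose now that $\mathsf g<\rho/32$. By (7), $|t_k-\rho|\le C\rho/K$. For large $K$ this is at most $\rho/20$, so $s_k=t_k$ for $k\in I$. Let $\Lambda$ be the chain with $\alpha_k=\alpha$ for $k>N$ and $\alpha_k=0$ otherwise. Smoothness of the $b_k$ gives

$$\big\|\nabla_{z_k}G-\rho\,(\nabla_{z_k}\Lambda)(z/\rho)\big\|\le C\rho/K\le\rho/32 .$$

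Lemma C.1 now yields $\|z_k/\rho-e_k\|\le\frac18$. Hence $\|z_k/s_i-e_k\|<\frac14$ for all $k$ and $i$. All gates equal $1$ near $v$, and there

$$G=\sum_k\tfrac12\|z_k-s_ke_k\|^2+\frac K2\sum_{k\in I}(t_k-\rho)^2 .$$

This quadratic in $v$ has minimizer $v^*$ and an absolute modulus of strong convexity. Therefore $\|v-v^*\|\le C\mathsf g$. ∎

The information about the keys is controlled by the following identity. It follows from $\ell=32R(1-\alpha)\rho^2$:

$$\begin{aligned}
J&:=\frac N{32R}\,\ell(u)+G(u,v)+\sum_{k\in I}\ell_k(v)\\
&=\sum_{k}\big(\tfrac12\|z_k\|^2+c_0s_k^2\big)+K\sum_{k\in I}\rho^2q(t_k/\rho)+N\rho^2-\rho^2\pi_1(z_1/\rho)\\
&\qquad-\rho^2\sum_{k>N}\theta_k(z_k/\rho)\big[\alpha+\pi_{k+1}(z_{k+1}/\rho)\big].
\end{aligned}\tag{8}$$

The output key of $\ell$ enters $J$ only through $\alpha$, and thus only behind the gates with $k>N$.

After expanding $q$, the right side is a sum of $O(N)$ terms. Each is $C$-smooth, and each new variable occurs in $O(1)$ of them. The second derivative of any partial sum, in a direction $(\dot u,\dot v)$, is therefore bounded in absolute value by

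$$C\big(N\|\dot u\|^2+\|\dot v\|^2\big). \tag{9}$$

### C.3 Iterating through the Levels

Let $B\ge2$ be a large absolute constant. For $0\le j\le n$, set

$$\eta_j=(n+2)^{-2^j},\qquad\mathcal C_j=\mathcal C(\eta_jA_j,\eta_jA_{j+1}),\qquad\nu_j=\frac{\eta_nA_j}{2B}.$$

Define chain lengths $N_j$, energies $\delta_j$ and length scales $\omega_j$ by

$$N_j=\Big\lfloor\Big(\frac{c_1\nu_{j-1}}{\mu_j}\Big)^2\Big\rfloor,\qquad\delta_n=\frac{(32\varepsilon)^2}{\nu_n},\qquad\delta_{j-1}=\frac{32R\,\delta_j}{N_j},\qquad\omega_j^2=\frac{\delta_j}{\nu_j}.$$

Let $T_n=\lfloor\Delta/(c_0\delta_n)\rfloor-1$ and $T_{j-1}=N_jT_j$. For large $K_n$, all these integers are positive and $\eta_nL>\mu_j$ for all $j$. By (1),

$$T_0\asymp\frac{\Gamma L\Delta}{\varepsilon^2},\qquad\Big(\frac{\delta_0}{\omega_0}\Big)^2=\nu_0\delta_0\asymp\frac{\varepsilon^2}\Gamma . \tag{10}$$

**The outer function.** Let $\Phi(x)=\delta_n\Lambda(x/\omega_n)$, with $T_n+1$ sites and all $\alpha_k=0$. Then $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla\Phi(0)\|=\delta_n/\omega_n=32\varepsilon$. Write $v_{n+1}=x$. The $T_n$ products $\theta_{k-1}\pi_k$ with $k\ge2$ are the *links of generation $n$*.

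**The recursion.** For $j=n,\dots,1$, apply Section C.2 with $N=N_j$ to every link of generation $j$. Collect the new variables in $v_j$. The new links, in lexicographic order, are the $T_{j-1}$ links of generation $j-1$. With sums over the links $\ell$ of generation $j$, define

$$P_j(v_{j+1})=\delta_j\sum_\ell\ell\Big(\frac{v_{j+1}}{\omega_j}\Big)+\frac{B\nu_j}2\|v_{j+1}\|^2,\qquad\mathcal G_j=\delta_{j-1}\sum_\ell G_\ell\Big(\frac{v_{j+1}}{\omega_j},\frac{v_j}{\omega_{j-1}}\Big).$$

The first definition also applies to $j=0$. The function $\mathcal G_j$ is a separable sum in $v_j$. By Lemma C.3 and the choice of $N_j$,

$$\min_{v_j}\mathcal G_j=0,\qquad\mathcal G_j\text{ satisfies }\mathrm{EB}(\mu_j)\text{ in }v_j. \tag{11}$$

Finally, set

$$\Psi_n=\Phi+P_n,\qquad\Psi_{j-1}=P_j+\mathcal G_j+P_{j-1}\quad(1\le j\le n).$$

By (8), with the same scaled arguments,

$$\Psi_{j-1}=\delta_{j-1}\sum_\ell J_\ell+\frac{B\nu_j}2\|v_{j+1}\|^2+\frac{B\nu_{j-1}}2\|v_j\|^2 .$$

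Each variable belongs to at most two links. For large $B$, the bound (9) shows that $\Psi_{j-1}$ is convex and $2B\nu_j$-smooth. Hence $\Psi_{j-1}\in\mathcal C_{j-1}$, and this remains true if any terms of the $J_\ell$ are deleted. Likewise, $\Psi_n\in\mathcal C_n$ and $\pm P_j\in\mathcal C_j$.

**Labels.** We give each key, and its site, an integer label that records when the key can be discovered. Let $\Theta_j=N_1\cdots N_j$ and $\Theta_0=1$.

- The $k$-th key of $\Phi$ has label $(k-1)\Theta_n$.
- If a link of generation $j$ has input label $l$, the $k$-th key of its chain has label $l+\min(k-1,N_j)\,\Theta_{j-1}$.

By induction, the $i$-th link of generation $j$ has input label $(i-1)\Theta_j$ and output label $i\Theta_j$. The last key of $\Phi$ has label $T_0$.

### C.4 Assembling the Objective

A site $z$ is *aligned* if $|\langle z,e\rangle|>\|z\|/2$, where $e$ is its key. If $z$ is not aligned, every multiple of $z$ is at distance at least $\sqrt3/2$ from $e$. Every term that contains the gate of $e$ then vanishes, together with its gradient. A point is *$m$-blind* if no site with label greater than $m$ is aligned.

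Call $\phi\in\mathcal C_j$ *silent in $\mathcal C_j$* if, for every $m\ge0$, there is $\phi^m\in\mathcal C_j$ such that:

1. $\phi^m$ depends only on the keys with label at most $m$.
2. Each site $z$ with label greater than $m$ enters $\phi^m$ only through an additive constant multiple of $\|z\|^2$.
3. $\phi$ and $\phi^m$ have the same value and gradient at every $m$-blind point.

Each $\Psi_j$ is silent in $\mathcal C_j$. For $\Psi_n$ the links cancel, and only the first key remains. For the others, modify each $J_\ell$ in (8) as follows.

- If the input label of $\ell$ exceeds $m$, set $\rho=0$.
- If only its output label exceeds $m$, delete the last sum. All sites with $k>N$ carry the output label.
- Otherwise, leave $J_\ell$ unchanged.

Each modification deletes only terms that vanish, with their gradients, at $m$-blind points. The remaining terms have properties 1 and 2.

**Lemma C.4.** Let $\Psi(u)$ be silent in $\mathcal C_j$, with $j\ge1$. Then $\Psi=-\min_y\Psi'(\cdot,y)$ for a function $\Psi'$ such that:

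- $\Psi'$ is $\mu_j$-strongly convex in $y$, and $y=0$ is optimal at $u=0$.
- $\Psi'$ is silent in $\mathcal C_{j-1}$, after an orthogonal change of coordinates that does not depend on the keys.

*Proof.* The origin is $0$-blind. Thus $\nabla\Psi(0)$ depends only on keys of label $0$ and has no component on sites of positive label. We may subtract this linear part from $\Psi$ and restore it in $\Psi'$ at the end, without affecting silence. So assume $\nabla\Psi(0)=0$.

Let $\phi=-\Psi$ and $(a,b)=(\eta_{j-1}A_{j-1},\eta_{j-1}A_j)$. Since $\eta_j=\eta_{j-1}^2$ and $A_{j+1}\le A_{j-1}A_j/\mu_j$, both $\phi$ and $\phi^m=-\Psi^m$ lie in $\mathcal C(ab/\mu_j,b)$. Let $\Psi'$ be the function (6) from Lemma 3.1(4). Its gradient vanishes at the origin, which gives the first claim.

Define $\psi^m$ by (5) with $\phi^m$ in place of $\phi$. It inherits properties 1 and 2. By property 2, at the maximizer for $\psi^m(t)$, each site with label above $m$ is a scalar multiple of the corresponding site of $t$.

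If $t$ is $m$-blind, so is this maximizer. By property 3 it is then stationary for the strongly concave problem defining $\psi(t)$, so it solves that problem too. Hence $\psi$ and $\psi^m$ have the same value and gradient at $t$. This shows that $\Psi'$ is silent in the coordinates $(\zeta,\xi)$, with its sites located in $\zeta$. ∎

Apply Lemma C.4 repeatedly to each $\Psi_i$, with new variables each time. This gives functions $\Psi_i^{(j)}$, silent in $\mathcal C_j$ for $0\le j\le i$, with $\Psi_i^{(i)}=\Psi_i$.

Let the block $y_j$ consist of $v_j$ and the variables introduced in passing from $\Psi_i^{(j)}$ to $\Psi_i^{(j-1)}$, for all $i\ge j$. Define

$$U_j=\sum_{i=j}^n\Psi_i^{(j)}-P_j,\qquad E=s_1U_0 .$$

Then $U_n=\Phi$, and

$$U_{j-1}=\sum_{i\ge j}\Psi_i^{(j-1)}+\mathcal G_j+P_j .$$

The right side is separable in the parts of $y_j$. By (11) and Lemma C.4, it satisfies $\mathrm{EB}(\mu_j)$ in $y_j$ and has minimum $-U_j$. Each $U_j$ is a sum of at most $n+2$ members of $\mathcal C_j$, so $U_j\in\mathcal C(A_j,A_{j+1})$. Thus Assumption 2.2 holds for every choice of keys.

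At the origin all scales $\rho$ vanish, so $y_j=0$ is optimal at every level. With $w_0=0$, all gaps are zero and $W(w_0)-\inf\Phi\le\Delta$.

### C.5 The Oracle and the Query Count

The objective $E$ is a signed sum of silent functions, a fixed quadratic, and the scaled links of generation $0$. Denote these link terms of $E$ by $E_1,\dots,E_{T_0}$. The term $E_i$ has input label $i-1$ and output label $i$. By (10), $\|\nabla E_i\|\le\mathsf b$ for some $\mathsf b^2\asymp\varepsilon^2/\Gamma$.

Let $i(w)$ be the largest $i$ such that the input site of $E_i$ is aligned. If there is none, set $i(w)=0$ and $E_0=0$. Let $p=\mathsf b^2/(\mathsf b^2+\sigma^2)$. The oracle draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns

$$\nabla E(w)+(\xi/p-1)\,\nabla E_{i(w)}(w).$$

It is unbiased, with variance at most $\mathsf b^2(1-p)/p=\sigma^2$.

For each $m$, define a *surrogate answer* by the same formula with two changes. Replace each silent function $\phi$ by $\phi^m$, and discard all links with $i>m+1$, including in the definition of $i(w)$. The surrogate answer has two properties.

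- It equals the true answer at $m$-blind queries. Here blindness is required in the coordinates of every silent function and in $v_1$.
- It depends only on $w$, $\xi$ and the keys with label at most $m+\xi$. Indeed, when $\xi=0$, link $m+1$ either has an unaligned input or is cancelled by the oracle.

Draw all keys independently and uniformly from the unit sphere. Condition on the algorithm's random seed and on the coins $\xi_1,\dots,\xi_Q$. Put $m_k=\xi_1+\dots+\xi_k$. Run the algorithm with its $k$-th query answered by the surrogate for $m_{k-1}$.

In this run, the $k$-th query depends only on the keys with label at most $m_{k-1}$. The output depends only on those with label at most $m_Q$.

A vector $z$ that is independent of a key $e$ is aligned with probability at most $4/d$, since $\mathbb E\langle z,e\rangle^2=\|z\|^2/d$. The number of sites does not depend on $d$. For large $d$, a union bound shows that with probability at least $7/8$, the $k$-th query is $m_{k-1}$-blind for every $k$ and the output is $m_Q$-blind. On this event the surrogate run is the true run.

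If $Q\le T_0/(8p)$, Markov's inequality gives $m_Q<T_0$ with probability at least $7/8$. So with probability at least $3/4$, the last site of $\hat x$ is not aligned. Lemma C.1 then gives

$$\|\nabla\Phi(\hat x)\|>\frac{\delta_n}{16\,\omega_n}=2\varepsilon .$$

Some fixed choice of keys therefore has failure probability at least $3/4$. By (10),

$$\frac{T_0}{p}=T_0\Big(1+\frac{\sigma^2}{\mathsf b^2}\Big)\asymp\frac{\Gamma L\Delta}{\varepsilon^2}+\frac{\Gamma^2L\Delta\sigma^2}{\varepsilon^4}.$$

If $\sigma=0$, then $p=1$, and the surrogate function also has the correct value at blind points. A whole round of parallel queries can be answered with the same $m$. Only the choice of $d$ changes. ∎

## D The Lower Bound in Theorem 4.4

We reduce from the case $n=1$. A weakly curved inner block amplifies the outer variable, as in the bilevel lower bounds of [15]. One further coordinate removes the hard function from one of the two inner problems.

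We construct a problem with smoothness $CL$, PL modulus $\mu/2$ and variance $C\sigma^2$. Rescaling the parameters by absolute constants then gives the theorem.

**The base problem.** Use Appendix C with $n=1$ and the parameters

$$\mu_1=\sqrt{\mu L},\qquad\Delta'=\frac\Delta{3\lambda},\qquad\varepsilon'=\frac{2\varepsilon}{\lambda\sqrt\kappa}.$$

Then $\Gamma=\kappa$. Call its outer function $\Phi_0(u)$.

For $n=1$, the function $\Psi_1$ is already $L/3$-smooth, so Lemma C.4 can be skipped. Section C.5 applies unchanged to

$$U(u,v):=-\Psi_1+\Psi_0-P_0=-\Phi_0(u)+\mathcal G(u,v),\qquad\mathcal G:=\mathcal G_1 .$$

Both $U$ and $\Phi_0$ are $L$-smooth, and $\mathcal G(0,0)=0$. By (11) and smoothness,

$$0\le\mathcal G\le\|\nabla_v\mathcal G\|^2/(2\mu).$$

The vectors $\nabla\Phi_0(u)-\nu_1u$ and $\nabla_u\mathcal G$ are bounded by a number $M_0$ that does not depend on the keys or on $d$.

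**The bilevel problem.** Let $S\ge M_0/L$ be large. Choose a smooth radial map $\mathsf r$ with these properties:

- It is $1$-Lipschitz, and its radial profile is nondecreasing.
- It is the identity on $\|u\|\le2S$.
- It satisfies $\|\mathsf r\|\le3S$ and $\|\nabla^2\mathsf r\|\le C/S$.

Put $\mathsf m(u,s)=\tau(|s|/S)\,\mathsf r(u)$. Then $\|\nabla\mathsf m\|\le C$ and $\|\nabla^2\mathsf m\|\le C/S$. On the range of $\mathsf m$, the $u$-gradients of $\Phi_0$ and $\mathcal G$ are at most $CLS$. Hence $\Phi_0(\mathsf m)$ and $\mathcal G(\mathsf m,v)$ are $B_1L$-smooth for an absolute $B_1\ge1$.

Let $k=4B_1L$. The inner variable is $(y,v)$, with $y=(y_u,y_s)$. Define

$$\begin{aligned}
g(x,y,v)&=\frac k{2\kappa}\|y\|^2-k\langle x,y_u\rangle+U\big(\mathsf m(y/\sqrt\kappa),v\big),\\
f(x,y,v)&=f_0(x)-\frac{\lambda kS}{\sqrt\kappa}\,y_s,\qquad f_0(x)=\frac L2\Big(\|x\|-\frac S{\sqrt\kappa}\Big)_+^2 .
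\end{aligned}$$

Both functions are $CL$-smooth. By the chain rule, one query to the base oracle simulates one query to $(f,g)$, with variance at most $C\sigma^2$.

**The PL condition.** Fix $x$, and let $\tilde g$ be $g$ or $g+f/\lambda$. Write $\tilde g=\bar g(y)+\tilde{\mathcal G}(y,v)$, where $\tilde{\mathcal G}=\mathcal G(\mathsf m(y/\sqrt\kappa),v)$. The function $\bar g$ is $3B_1\mu$-strongly convex.

The function $\tilde{\mathcal G}$ is nonnegative and $B_1\mu$-smooth in $y$, so $\|\nabla_y\tilde{\mathcal G}\|^2\le2B_1\mu\,\tilde{\mathcal G}$. Therefore

$$\tilde g-\min\tilde g\le\frac{\|\nabla\bar g\|^2}{6B_1\mu}+\tilde{\mathcal G}\le\frac{\|\nabla_y\tilde g\|^2}{3\mu}+\frac53\tilde{\mathcal G}\le\frac{\|\nabla_{y,v}\tilde g\|^2}\mu .$$

This is $\mathrm{PL}(\mu/2)$.

**The penalized objective.** Write $x'=\sqrt\kappa\,x$ and $(u,s)=y/\sqrt\kappa$. The factor $\tau(|s|/S)$ is constant near $s=0$ and near $s=S$. By strong convexity of $\bar g$, the minimizer has $s=0$ for $g$, and $s=S$ for $g+f/\lambda$.

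Both minimum values contain the term $-\frac k2\|x'\|^2$, which cancels in their difference. With $\phi=\Phi_0\circ\mathsf r$, we obtain

$$\Phi(x)=\lambda\,\psi(x')+f_0(x)+\text{const},\qquad\psi(x')=\max_u\Big[\phi(u)-\frac k2\|u-x'\|^2\Big].$$

At the maximizer $u$, we have $\nabla\psi(x')=\nabla\phi(u)=k(u-x')$. Since $\phi$ is $k/4$-smooth,

$$\|\nabla\psi(x')-\nabla\phi(x')\|\le\tfrac14\|\nabla\psi(x')\|\le\tfrac13\|\nabla\phi(x')\| . \tag{12}$$

For $\|x'\|\le S$, this gives $\|\nabla\Phi(x)\|\ge\frac45\lambda\sqrt\kappa\,\|\nabla\Phi_0(x')\|$.

Now let $\|x'\|\ge S$. The vector $\nabla\phi(x')$ is within $M_0$ of a nonnegative multiple of $x'$, and that multiple is $\nu_1x'$ when $\|x'\|\le2S$. By (12), the radial derivative of $\Phi$ is at least

$$\lambda\sqrt\kappa\,\big(\tfrac23\nu_1S-2M_0\big)\quad\text{if }\|x'\|\le2S,\qquad\frac{LS}{\sqrt\kappa}-2\lambda\sqrt\kappa\,M_0\quad\text{otherwise}.$$

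Both bounds exceed $2\varepsilon$ for large $S$. In all cases, therefore,

$$\|\nabla\Phi_0(x')\|>2\varepsilon'\quad\Longrightarrow\quad\|\nabla\Phi(x)\|>2\varepsilon .$$

**The initial energy.** Start at $x=0$. Start the inner variable of $g+f/\lambda$ at its exact minimizer $(u,s,v)=(0,S,0)$, and that of $g$ at the origin. The gap of $g$ is

$$\psi(0)-\Phi_0(0)\le\|\nabla\Phi_0(0)\|^2/k\le2L\Delta'/k\le\Delta'.$$

Since $\psi\ge\inf\Phi_0$, we get $W(w_0)-\inf\Phi\le3\lambda\Delta'=\Delta$.

**The query count.** By Section C.5, the number of queries is at least a constant multiple of

$$\frac{\kappa L\Delta'}{\varepsilon'^2}+\frac{\kappa^2L\Delta'\sigma^2}{\varepsilon'^4}\asymp\frac{\lambda\kappa^2L\Delta}{\varepsilon^2}+\frac{\lambda^3\kappa^4L\Delta\sigma^2}{\varepsilon^4}.$$

This proves the bound for (P2). For $\lambda=1$, the pair $(f+g,g)$ is an instance of (P3), which proves the remaining claim. ∎

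## E Proof of Corollary 4.5

We simulate the flow with few rounds of parallel queries. Let $\bar\gamma=\max_j\gamma_j$ and $T=4M\Delta/\varepsilon^2$. Consider the problems of Appendix C with $\sigma=0$. They have $w_0=0$ and $\|\nabla E(0)\|=32\varepsilon$.

For $t$ uniform on $[0,T]$, the hypothesis gives $\mathbb E\|\nabla\Phi(x(t))\|^2\le\varepsilon^2/4$. The function $\Phi$ is $A_{n+1}$-smooth. Any approximation of the trajectory with uniform error at most $\varepsilon/(2A_{n+1})$ therefore yields an output with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$.

Write (2) as $\dot w=X(w)$, where $X$ is $L\bar\gamma$-Lipschitz. By Grönwall's inequality, the Euler points

$$w_i=h\sum_{l<i}X(w_l),\qquad 0\le i\le T/h,$$

approximate the trajectory within $\varepsilon/(4A_{n+1})$ for a small $h$ that does not depend on the dimension or the keys.

Solve these equations by Picard iteration from zero. Each sweep is one round of parallel queries. By induction, the $k$-th sweep changes each point by at most $(32\varepsilon/L)(L\bar\gamma T)^k/k!$. After

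$$k=\big\lceil6L\bar\gamma T+\log_2(128A_{n+1}/L)\big\rceil$$

sweeps, the remaining error is at most $(32\varepsilon/L)\,2^{-k}\le\varepsilon/(4A_{n+1})$.

Theorem 4.2 now forces $k\ge\Gamma L\Delta/(K_n\varepsilon^2)$. Letting $\varepsilon\to0$ gives $24M\bar\gamma\ge\Gamma/K_n$. ∎
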